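# Lipschitz potentials for products of proximal mappings in Euclidean spaces and for averaged mappings in polyhedral norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential for a mapping $T$ is a function $V$ with $\|x-Tx\|\le V(x)-V(Tx)$ for all $x$. We characterize the nonexpansive mappings in a finite-dimensional normed space that have a Lipschitz potential. We prove that two classes always have one: finite products of convex proximal mappings and averaged convex gradient steps in a Euclidean space, and all averaged mappings for a polyhedral norm. No error bound is assumed. If a fixed point exists, the iteration of such a mapping converges under a sufficiently small constant relative error. Its residuals under arbitrary errors are dominated by those errors and the initial distance, both pointwise through a maximal function and in the sense of weak majorization. For a polyhedral norm, the Krasnoselskii–Mann iteration with constant weight of any nonexpansive mapping with a fixed point has finite length and residual $O(1/n)$. We apply the results to a viscosity scheme for systems of equilibrium problems in $\mathbb R^d$ with gradient data.

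## 1 Introduction

Let $C$ be a nonempty closed subset of a real normed space $X$, and let $T:C\to C$ be nonexpansive, that is, $1$-Lipschitz. We write $F(T)$ for its fixed point set and $r(x)=\|x-Tx\|$ for its residual.

Suppose first that $C$ is a convex subset of a Hilbert space. Given monotone bifunctions $G_1,G_2$, inverse strongly monotone mappings $B_1,B_2$ and $\mu_1,\mu_2>0$, Jeong [1] studied the problem of finding $(\bar x,\bar y)\in C\times C$ with

$$
\begin{cases}
G_1(\bar x,x)+\langle B_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle \bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\
G_2(\bar y,y)+\langle B_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle \bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.
\end{cases}\tag{1.1}
$$

For $G_1=G_2=0$ this is the system of variational inequalities of Ceng, Wang and Yao [2]. The first components of the solutions are the fixed points of

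$$\Gamma=T^{G_1}_{\mu_1}(I-\mu_1B_1)\,T^{G_2}_{\mu_2}(I-\mu_2B_2),$$

where $T^G_\mu$ is the resolvent of $G$.

Nonexpansive mappings $T_1,\dots,T_N$ generate the $W$-mapping $W_n=U_{n,N}$, where $U_{n,0}=I$ and $U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I$. With $R_\delta$ denoting the forward–backward mapping of a mixed equilibrium problem, the scheme of [1] reads

$$x_{n+1}=\alpha_n\gamma f(W_nx_n)+(I-\alpha_nA)W_n\Gamma R_{\delta_n}x_n, \tag{1.2}$$

where $f$ is a contraction and $A$ is strongly positive. The hypotheses of [1] give $\alpha_n\to0$, $\delta_n\to\delta$ and also $\lambda_{n,i}\to0$. Thus (1.2) iterates the single product $\Gamma R_\delta$ with errors that are generally not summable. We ask how much damage such errors can do.

Following Caristi [3], we call $V:C\to\mathbb R$ a *potential* for $T$ if

$$\|x-Tx\|\le V(x)-V(Tx),\qquad\forall x\in C. \tag{1.3}$$

If $V$ is Lipschitz and bounded below, each error adds only a fixed multiple of its size to the bound on the sum of the residuals. A contraction has such a potential, namely a multiple of $r$. For products such as $\Gamma R_\delta$ there is no obvious candidate. Indeed, Baillon, Combettes and Cominetti [4] showed that the cycles of three projections do not minimize any function that is independent of the sets.

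The closest earlier result concerns exact iterations that have an objective function. It is due to Böhm and Daniilidis and rests on the rectifiability theorems of [5, 6].

**Theorem 1.1** [7] *Let $\phi,g$ be convex functions on $\mathbb R^d$, with $\nabla\phi$ $L$-Lipschitz and $g$ proper and lower semicontinuous. If $0<\mu<1/L$, then every bounded orbit of $\operatorname{prox}_{\mu g}(I-\mu\nabla\phi)$ has finite length.*

We construct Lipschitz potentials for the following two classes.

**(A)** $C=X=\mathbb R^d$ is Euclidean and $T=(I-\nabla\phi_m)\cdots(I-\nabla\phi_1)$, where each $\phi_i$ is convex with $L$-Lipschitz gradient and $1\le L<2$.

**(B)** The norm of $X$ is the maximum of $q$ linear functionals, $C$ is convex, and $T=(1-\lambda)I+\lambda S$, where $0<\lambda<1$ and $S:C\to C$ is any nonexpansive mapping.

Class (A) contains all finite products of convex projections and proximal mappings, and it contains $\Gamma R_\delta$ for gradient data. Class (B) contains every $W$-mapping of self-mappings of $C$ whose outer weight lies in $(0,1)$, when the norm is polyhedral. The Lipschitz constant depends only on $(d,m,L)$ or on $(q,\lambda)$, respectively.

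When a fixed point exists, this has three consequences.

* A small constant relative error is harmless (Corollary 3.1). For general monotone operators the classical criterion requires summable tolerances [8], and constant tolerances call for a correction step [9].
* Arbitrary errors dominate the residuals, pointwise and under every convex gauge (Theorem 3.3). For linear mappings, $\ell^p$ bounds of this kind are known as discrete maximal regularity [10, 11]. Here they hold for nonlinear mappings, including at $p=1$ and $p=\infty$.
* For the maximum norm on $\mathbb R^d$, the Krasnoselskii–Mann iteration with a fixed weight has residual $O(d^2/n)$ (Corollary 3.2). The general rate is $O(n^{-1/2})$ [12, 13], which is optimal for the supremum norm in infinite dimensions [14].

The weighted markers in the proof of Theorem 3.1 adapt an argument of Zolotov [15] for self-contracted sequences, and Lemma 2.2 is a pigeonhole principle of the kind used in [16]; see also [17]. Our sequences need not be self-contracted. The missing monotonicity is supplied by the modified distance (3.1).

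## 2 Preliminaries

Throughout, $T:C\to C$ is nonexpansive. Along an exact orbit $x_k=T^kx_0$, the quantity $\|x_{s+h}-x_s\|$ is nonincreasing in $s$ for each $h$.

For an arbitrary sequence $\{x_k\}$ in $C$ and $s\le t$, put

$$\varepsilon_k=\|x_{k+1}-Tx_k\|,\qquad E(s,t)=\sum_{k=s}^{t-1}\varepsilon_k,\qquad \rho(s,t)=\|x_s-x_t\|+E(s,t).$$

Nonexpansiveness and the triangle inequality give, for $z\in C$,

$$\|x_t-T^{t-s}x_s\|\le E(s,t),\qquad \|x_s-T^{t-s}x_s\|\le\rho(s,t), \tag{2.1}$$

$$\|x_t-z\|\le\|x_s-z\|+(t-s)r(z)+E(s,t), \tag{2.2}$$

$$\max\{r(x_k),r(x_{k+1})\}\le\rho(k,k+1). \tag{2.3}$$

For $\tau\ge1$ we consider the following condition, which involves only exact orbits:

$$n\,r(T^nx)\le\tau\max_{0\le k\le n}\|T^kx-x\|,\qquad\forall x\in C,\ n\ge1. \tag{R}$$

**Lemma 2.1** [18] *Let $H$ be a real Hilbert space.*

(i) *If $\phi:H\to\mathbb R$ is convex and $\nabla\phi$ is $L$-Lipschitz, then $U=I-\nabla\phi$ satisfies*
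$$\|Ux-Uy\|^2\le\|x-y\|^2-\tfrac{2-L}{L}\|\nabla\phi(x)-\nabla\phi(y)\|^2 .$$

(ii) *The proximal mapping of a proper lower semicontinuous convex function equals $I-\nabla\phi$, where $\phi$ is convex and $\nabla\phi$ is $1$-Lipschitz.*

**Lemma 2.2** *For $d\ge1$ and $\Lambda\ge1$ there is an integer $M=M(d,\Lambda)$ with the following property. If $u_1,\dots,u_M$ are nonzero vectors in a normed space of dimension at most $d$, and $\|u_b\|\le\Lambda\|u_a\|$ whenever $a<b$, then for some $a<b$,*
$$\|u_a-u_b\|\le\|u_a\|-\tfrac12\|u_b\|.$$

*Proof* By the usual volume estimate, the unit sphere is covered by $17^d$ sets of diameter at most $1/4$. Choose an integer $k$ with $(9/8)^k>\Lambda$ and let $M=17^dk+1$. Some $k+1$ of the vectors have their directions in the same set. Two of these, with indices $a<b$, satisfy $\|u_b\|\le\frac98\|u_a\|$, since otherwise the ratio of the last norm to the first would exceed $\Lambda$. Hence
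$$\|u_a-u_b\|\le\big|\|u_a\|-\|u_b\|\big|+\tfrac14\|u_b\|\le\|u_a\|-\big(1-\tfrac29-\tfrac14\big)\|u_b\|.\qquad\square$$

**Lemma 2.3** *Assume (R) and let $\kappa=14\tau^2$. For every sequence in $C$ and $s\le u\le t$,*
$$\rho(s,u)\le2\kappa\rho(s,t),\qquad (t-s)\,r(T^{t-s}x_s)\le\kappa\rho(s,t).$$

*Proof* We may assume $n=t-s\ge1$. Put $y_k=T^kx_s$, $\Delta=\|y_n-y_0\|$ and $R=\max_{k\le n}\|y_k-y_0\|$. Then $\|y_{k+in}-y_k\|\le i\Delta$ for all $i,k\ge0$. Take $j=\lceil2\tau\rceil\le3\tau$ and an index $k\le n$ at which $R$ is attained. By (R),
$$R-2j\Delta\le\|y_{jn+k}-y_{jn}\|\le n\,r(y_{jn})\le\frac\tau j(R+j\Delta)\le\frac R2+\tau\Delta .$$
Thus $R\le14\tau\Delta$, and $n\,r(y_n)\le\tau R\le\kappa\Delta$. By (2.1), $\Delta\le\rho(s,t)$ and $\rho(s,u)\le R+2E(s,u)$. Both assertions follow. $\square$

## 3 Main results

We first show that, in finite dimensions, condition (R) controls all perturbed orbits.

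**Theorem 3.1** *Let $C$ be a nonempty closed subset of a normed space of finite dimension $d$, and let $T:C\to C$ be nonexpansive. The following are equivalent:*

(i) *$T$ satisfies (R) for some $\tau$;*

(ii) *there is $K\ge1$ such that every finite sequence $x_0,\dots,x_n$ in $C$ satisfies*
$$\sum_{k=0}^{n-1}\rho(k,k+1)\le K\rho(0,n);$$

(iii) *$T$ has a Lipschitz potential.*

*If (i) holds, one can take $K$ depending only on $d$ and $\tau$, and a $2K$-Lipschitz potential $V$. If also $F(T)\ne\emptyset$, one can arrange that*
$$\operatorname{dist}(x,F(T))\le V(x)\le2K\operatorname{dist}(x,F(T)),\qquad\forall x\in C.$$

*Proof* If $V$ is a potential, then $n\,r(T^nx)\le\sum_{k<n}r(T^kx)\le V(x)-V(T^nx)$. So (iii) implies (i). Steps 1–3 derive (ii) from (i), and Step 4 derives (iii) from (ii).

**Step 1. A modified distance.** Fix $x_0,\dots,x_n$. For $s\le t$ define

$$D(s,t)=2E(s,t)+\min_{z\in C}\big\{\|x_s-z\|+(t-s)r(z)+20\kappa\|z-x_t\|\big\}. \tag{3.1}$$

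The minimum is attained at some point $z_{s,t}$, and $D(t,t)=0$. Testing with $z=T^{t-s}x_s$ and using (2.1) and Lemma 2.3, we see that the minimum is at most $2\kappa\rho(s,t)+20\kappa E(s,t)$. Therefore

$$D(s,t)\le23\kappa\rho(s,t),\qquad \|z_{s,t}-x_t\|\le\tfrac1{10}\rho(s,t)+E(s,t). \tag{3.2}$$

For $s\le u\le t$, use $z=z_{s,t}$ as a test point for $D(u,t)$. This gives
$$D(s,t)-D(u,t)\ge2E(s,u)+\|x_s-z\|-\|x_u-z\|+(u-s)r(z).$$
In view of (2.2),

$$D(s,t)-D(u,t)\ge\max\big\{E(s,u),\ \|x_s-z_{s,t}\|-\|x_u-z_{s,t}\|\big\}. \tag{3.3}$$

In particular, $D$ is nonincreasing in its first argument. Together with (3.2) and Lemma 2.3, this yields

$$D(u,v)\le D(s,v)\le46\kappa^2\rho(s,t),\qquad s\le u\le v\le t. \tag{3.4}$$

**Step 2. A definite gain.** Let $M=M(d,3\kappa)$. We claim that, whenever $t_0\ge t_1\ge\dots\ge t_M>s$, there are $0\le a<b\le M$ with

$$D(s,t_a)-D(t_b,t_a)\ge\tfrac1{20}\rho(s,t_b). \tag{3.5}$$

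Write $\rho_b=\rho(s,t_b)$. If $E(s,t_b)\ge\rho_b/20$ for some $b\ge1$, then (3.3) gives (3.5) with $a=0$.

Otherwise $E(s,t_b)<\rho_b/20$, and hence $\rho_b>0$, for all $b\ge1$. Put $z_b=z_{s,t_b}$ and $u_b=z_b-x_s$. By (3.2),
$$\|z_b-x_{t_b}\|\le\tfrac3{20}\rho_b,\qquad \tfrac45\rho_b\le\|u_b\|\le\tfrac{23}{20}\rho_b .$$
For $1\le a<b$, Lemma 2.3 gives $\rho_b\le2\kappa\rho_a$, so $\|u_b\|\le3\kappa\|u_a\|$. Choose $a<b$ by Lemma 2.2. Then
$$\|x_s-z_a\|-\|x_{t_b}-z_a\|\ge\|u_a\|-\|u_a-u_b\|-\|z_b-x_{t_b}\|\ge\tfrac25\rho_b-\tfrac3{20}\rho_b .$$
Again (3.3) gives (3.5).

**Step 3. Summation.** Let $\theta=(1840\kappa^2M^2)^{-1}$. To markers $t_0\ge\dots\ge t_M$ in $\{0,\dots,n\}$ assign the value
$$\Psi=\sum_{0\le i<j\le M}\theta^jD(t_j,t_i).$$
This sum has at most $M^2$ terms. Initially all markers are at $n$, so $\Psi=0$.

For $s=n-1,n-2,\dots,0$ in turn, all markers exceed $s$. Choose $a<b$ by Step 2 and move $t_b,\dots,t_M$ to $s$. The markers stay ordered. With $t_b$ denoting the position before the move, the terms of $\Psi$ change as follows.

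* Terms with $j<b$ do not change.
* Terms with $i<b\le j$ do not decrease, by (3.3). The term $(i,j)=(a,b)$ gains at least $\theta^b\rho(s,t_b)/20$.
* Terms with $b\le i<j$ become zero. By (3.4), their total was at most $46\kappa^2M^2\theta^{b+1}\rho(s,t_b)=\theta^b\rho(s,t_b)/40$.

By Lemma 2.3, the move therefore increases $\Psi$ by at least
$$\frac{\theta^M}{40}\rho(s,t_b)\ge\frac{\theta^M}{80\kappa}\rho(s,s+1).$$
On the other hand, (3.4) shows that $\Psi\le46\kappa^2M^2\theta\rho(0,n)=\rho(0,n)/40$ at all times. Summing over $s$ proves (ii) with $K=2\kappa\theta^{-M}$.

**Step 4. The potential.** Define
$$V(x)=\sup\Big\{\sum_{k=0}^{n-1}r(x_k)-2KE(0,n)-2K\|x_0-x\|\Big\}.$$
If $F(T)\ne\emptyset$, the supremum is over all finite sequences $x_0,\dots,x_n$ in $C$. Otherwise it is over those that end at a prescribed point $o\in C$.

In the second case, (ii) and (2.3) give $V(x)\le K\|x-o\|$. In the first case, (2.2) gives $\rho(0,n)\le2\|x_0-p\|+2E(0,n)$ for each $p\in F(T)$, so $V(x)\le2K\|x-p\|$. Thus $V$ is finite, and it is $2K$-Lipschitz as a supremum of such functions.

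Take any admissible sequence for $V(Tx)$ and place $x$ in front of it. The new error is $\|x_0-Tx\|$, which replaces the last term of the expression, and the sum of residuals increases by $r(x)$. Hence $V(x)\ge r(x)+V(Tx)$.

Finally, if $F(T)\ne\emptyset$, exact orbits are admissible and $V(x)\ge\sum_{k\ge0}r(T^kx)$. The orbit therefore has finite length and converges to a fixed point. Its length is at least $\operatorname{dist}(x,F(T))$. $\square$

**Theorem 3.2** *Every mapping of class (A) or (B) satisfies (R), with*
$$\tau=\frac{29\,mL}{2-L}\qquad\text{or}\qquad\tau=16q^2+\frac{2q\lambda}{1-\lambda}+1,$$
*respectively. Consequently all conclusions of Theorem 3.1 hold for it.*

*Proof* In class (B) we have $\dim X\le q$, so only (R) needs proof. Fix an orbit $x_k=T^kx_0$ and $n\ge1$. Put $r_k=r(x_k)$ and $R=\max_{k\le n}\|x_k-x_0\|$. Note that $\|x_{s+h}-x_s\|\le R$ for all $s\ge0$ and $h\le n$.

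**Step 1. An inequality for class (A).** Let $\omega=mL/(2-L)\ge1$. Write one application of $T$ as
$$y_k^1=x_k,\qquad a_k^i=\nabla\phi_i(y_k^i),\qquad y_k^{i+1}=y_k^i-a_k^i,\qquad y_k^{m+1}=x_{k+1}.$$
Put $v_k=x_k-x_{k+1}=\sum_ia_k^i$ and $\nu_k=\sum_i\|a_{k+1}^i-a_k^i\|$. Lemma 2.1(i), applied to each factor, and the Cauchy–Schwarz inequality give
$$\nu_k^2\le\omega(r_k^2-r_{k+1}^2).$$
Since $y_k^i=x_{k+1}+\sum_{j\ge i}a_k^j$, we also have $\|y_{k+1}^i-y_k^i+v_{k+1}\|\le\nu_k$.

Let $t=s+h$ with $1\le h\le n$. By convexity,
$$\sum_{k=s}^{t-1}\langle a_{k+1}^i,y_{k+1}^i-y_k^i\rangle\ge\phi_i(y_t^i)-\phi_i(y_s^i)\ge\langle a_s^i,y_t^i-y_s^i\rangle .$$
Thus $\sum_{k=s}^{t-1}\langle a_{k+1}^i-a_s^i,y_{k+1}^i-y_k^i\rangle\ge0$. Replacing $y_{k+1}^i-y_k^i$ by $-v_{k+1}$ and summing over $i$, we get
$$\sum_{k=s}^{t-1}\langle v_{k+1}-v_s,v_{k+1}\rangle\le\sum_{k=s}^{t-1}\nu_k\sum_i\|a_{k+1}^i-a_s^i\|\le\Big(\sum_{k=s}^{t-1}\nu_k\Big)^2\le h\omega(r_s^2-r_t^2).$$
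As $\sum_{k=s}^{t-1}v_{k+1}=x_{s+1}-x_{t+1}$, the left side is at least $hr_t^2-r_sR$. Hence

$$r_t^2\le\frac{r_sR}{h}+\omega(r_s^2-r_t^2). \tag{3.6}$$

**Step 2. Condition (R) for class (A).** Let $t\in\{1,\dots,n\}$ maximize $tr_t$. We may assume $r_t>0$. If $t\le6\omega$, then $tr_t\le6\omega R$.

Otherwise take $h=\lfloor t/(6\omega)\rfloor\ge t/(12\omega)$ and $s=t-h$. Maximality gives $r_s\le(1-\frac1{6\omega})^{-1}r_t$. Therefore $r_s\le\frac65r_t$ and $\omega(r_s^2-r_t^2)\le\frac12r_t^2$. Now (3.6) gives $tr_t\le\frac{144}5\omega R$. In either case $nr_n\le29\omega R$.

**Step 3. An inequality for class (B).** Put $c=\lambda/(1-\lambda)$ and $\ell(s,h)=\|x_{s+h}-x_s\|$. We claim that for $s\ge h\ge1$ there are integers $1\le a\le e\le h$ and a number $b\ge0$ such that

$$(2+b)\ell(s,h)\le\ell(s-e,h+a)+\ell(s-e,h-a)+b\,\ell(s-e,h) \tag{3.7}$$

and

$$\frac{(2+b)he}{a^2}\le p:=8q^2+cq. \tag{3.8}$$

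Let $w_k=x_{k+h}-x_k$. For $1\le a\le h$ we have $w_k+w_{k+a}=(x_{k+a+h}-x_k)+(x_{k+h}-x_{k+a})$. Since $\ell$ is nonincreasing in its first argument,

$$\|w_k+w_{k+a}\|\le\ell(k,h+a)+\ell(k,h-a). \tag{3.9}$$

Suppose $h\ge q$. Consider the $q+1$ indices $s-j\lfloor h/q\rfloor$, $0\le j\le q$, which lie in $[s-h,s]$. For two of them, say $k$ and $k+a$, the norms of $w_k$ and $w_{k+a}$ are attained by the same defining functional. Then $h/(2q)\le a\le h$ and
$$\|w_k+w_{k+a}\|=\|w_k\|+\|w_{k+a}\|\ge2\ell(s,h).$$
By (3.9), the claim holds with $e=h$ and $b=0$.

Suppose $h<q$. We have $w_s=(1-\lambda)w_{s-1}+\lambda v$ with $\|v\|\le\|w_{s-1}\|$. Equivalently, $(2+c)w_s=w_{s-1}+w_s+cv$. By (3.9), the claim holds with $a=e=1$ and $b=c$.

**Step 4. Condition (R) for class (B).** Let $\psi(s,h)=h/(s+ph)$. Let $Q$ be the maximum of $\ell/\psi$ over $0\le s\le n$, $1\le h\le n$, attained at $(s,h)$. We may assume $Q>0$.

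Suppose that $s>(p+1)h$. Take $a,e,b$ from Step 3 and put $\sigma=s-e$ and $P=\sigma+ph$. Then $\sigma\ge P/2$ and $h+a\le n$. In (3.7), the left side equals $(2+b)Q\psi(s,h)$, and each value of $\ell$ on the right is at most the corresponding value of $Q\psi$. Rearranging,
$$(2+b)\big[\psi(\sigma,h)-\psi(s,h)\big]\ge2\psi(\sigma,h)-\psi(\sigma,h+a)-\psi(\sigma,h-a).$$
Computing both sides gives
$$\frac{(2+b)he}{P(P+e)}\ge\frac{2pa^2\sigma}{P(P^2-p^2a^2)}\ge\frac{pa^2}{P^2}.$$
Hence $(2+b)he>pa^2$, contrary to (3.8).

It follows that $s\le(p+1)h$, so $Q=\ell(s,h)(s/h+p)\le(2p+1)R$. Finally, $nr_n=n\ell(n,1)\le Q$. $\square$

The next theorem allows errors of any size.

**Theorem 3.3** *Let $T$ satisfy the hypotheses of Theorem 3.1 and (R), and let $F(T)\ne\emptyset$. There are constants $K_1,K_2$, depending only on $d$ and $\tau$, with the following property. For any sequence $\{x_k\}_{k\ge1}$ in $C$, put $\varepsilon_0=\operatorname{dist}(x_1,F(T))$ and $\varepsilon_k=\|x_{k+1}-Tx_k\|$ for $k\ge1$. Then, for every $n\ge1$,*

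$$r(x_n)\le K_1\max_{1\le h\le n}\frac1h\sum_{k=n-h}^{n-1}\varepsilon_k, \tag{3.10}$$

*and, for every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,*

$$\sum_{k=1}^n\Phi(r(x_k))\le\sum_{k=0}^{n-1}\Phi(K_2\varepsilon_k). \tag{3.11}$$

*Proof* Let $x_0$ be a fixed point nearest to $x_1$, so that $\varepsilon_0=\|x_1-Tx_0\|$. Let $K$ be as in Theorem 3.1.

**Step 1. Proof of (3.10).** Denote the maximum in (3.10) by $\mu$. If $\mu=0$, then $x_n=x_0$, so assume $\mu>0$. Let $M=M(d,2K)$ and $K_1=(8K)^M$, and suppose that $r(x_n)>K_1\mu$.

For $1\le j\le M$, let $s_j$ be the last index in $\{0,\dots,n\}$ with $r(x_{s_j})\le(8K)^j\mu$. Then $s_1\le\dots\le s_M<n$. Put $h_j=n-s_j$ and $u_j=x_{s_j}-x_n$. By (2.3) and Theorem 3.1(ii),
$$h_j(8K)^j\mu\le\sum_{k=s_j+1}^nr(x_k)\le K(\|u_j\|+h_j\mu).$$
Consequently,

$$\|u_j\|\ge7h_j(8K)^{j-1}\mu. \tag{3.12}$$

For $a<b$, the norm $\|u_b\|$ is at most the length of the sequence between $s_a$ and $n$. Hence $\|u_b\|\le K(\|u_a\|+h_a\mu)\le2K\|u_a\|$. Choose $a<b$ by Lemma 2.2 and apply (2.2) with $z=x_{s_a}$:
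$$\tfrac12\|u_b\|\le\|x_n-x_{s_a}\|-\|x_{s_b}-x_{s_a}\|\le h_b\big((8K)^a+1\big)\mu\le2h_b(8K)^{b-1}\mu .$$
This contradicts (3.12).

**Step 2. Proof of (3.11).** We use Riesz's rising sun decomposition. Fix $t\ge0$ and put $Z_k=E(0,k)-2tk$. Call $k$ a record if $Z_k=\min_{j\le k}Z_j$. The index $0$ is a record, and by (3.10) every record satisfies $r(x_k)\le2K_1t$.

The other indices in $\{1,\dots,n\}$ form maximal blocks $\{s+1,\dots,u\}$, each preceded by a record $s$. For such a block $Z_u>Z_s$, that is, $E(s,u)>2t(u-s)$. It follows that
$$E(s,u)\le2\sum_{k=s}^{u-1}(\varepsilon_k-t)_+ .$$
Also, (2.2) with $z=x_s$ gives $\|x_u-x_s\|\le(K_1+1)E(s,u)$. With $K_2=2K(K_1+2)$, Theorem 3.1(ii) and (2.3) yield
$$\sum_{k=s+1}^ur(x_k)\le K(K_1+2)E(s,u)\le K_2\sum_{k=s}^{u-1}(\varepsilon_k-t)_+ .$$
Since $K_2\ge2K_1$, summing over the blocks gives
$$\sum_{k=1}^n\big(r(x_k)-K_2t\big)_+\le\sum_{k=0}^{n-1}\big(K_2\varepsilon_k-K_2t\big)_+,\qquad\forall t\ge0.$$
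Every admissible $\Phi$ is an integral of the functions $(\,\cdot-v)_+$, $v\ge0$, against a positive measure. This proves (3.11). $\square$

We record three consequences.

**Corollary 3.1** *Let $T$ be of class (A) or (B) with $F(T)\ne\emptyset$, and let $K$ be as in Theorem 3.1. Suppose that $\{x_n\}\subset C$ satisfies*
$$\|x_{n+1}-Tx_n\|\le\frac1{4K}\|x_n-Tx_n\|+\eta_n,\qquad \eta_n\ge0,\quad\sum_n\eta_n<\infty.$$
*Then $\{x_n\}$ has finite length and converges to a fixed point of $T$.*

*Proof* The nonnegative potential of Theorem 3.1 satisfies
$$V(x_{n+1})\le V(Tx_n)+2K\varepsilon_n\le V(x_n)-\tfrac12r(x_n)+2K\eta_n .$$
Thus $\sum r(x_n)<\infty$, and hence $\sum\|x_{n+1}-x_n\|<\infty$. The limit is fixed because $r$ is continuous. $\square$

**Corollary 3.2** *Let $X$, $C$, $S$ and $q$ be as in (B), with $F(S)\ne\emptyset$. Let $x_0\in C$ and $x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n$, where $\lambda_n\in(0,1)$.*

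(i) *If $\lambda_n\equiv\lambda$, then $\{x_n\}$ has finite length and, for $n\ge1$,*
$$\|x_n-Sx_n\|\le\Big(16q^2+\frac{2q\lambda}{1-\lambda}+1\Big)\frac{2\operatorname{dist}(x_0,F(S))}{\lambda n}.$$

(ii) *If $\lambda_n\to0$, then $\{x_n\}$ has finite length and $\|x_n-Sx_n\|=O\big(1/\sum_{k\le n}\lambda_k\big)$.*

*Proof* Part (i) follows from Theorem 3.2, since $\|x_k-x_0\|\le2\operatorname{dist}(x_0,F(S))$.

For (ii), write $S_\lambda=(1-\lambda)I+\lambda S$. The mappings $S_{1/k}$, $k\ge2$, satisfy (R) with a common $\tau$. They therefore have nonnegative potentials $V_k$ that vanish on $F(S)$ and share a Lipschitz constant $K'$. By the Arzelà–Ascoli theorem, a subsequence converges pointwise to some $V\ge0$.

Fix $x\in C$ and $\lambda\in(0,1)$. Put $\xi=\|x-Sx\|$, $j=\lfloor k\lambda\rfloor$ and $y_i=S_{1/k}^ix$. For $i\le j$ we have $\|y_i-x\|\le\lambda\xi$. As $I-S$ is $2$-Lipschitz,
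$$\|y_j-S_\lambda x\|\le(2\lambda^2+1/k)\xi .$$
Moreover $V_k(x)-V_k(y_j)\ge\|x-y_j\|$. Passing to the limit gives
$$V(x)-V(S_\lambda x)\ge\lambda\xi-2(K'+1)\lambda^2\xi .$$
Thus $2V$ is a potential for every $S_\lambda$ with $\lambda\le1/(4K'+4)$. Hence $\sum\lambda_n\|x_n-Sx_n\|<\infty$, which is the finite length. The rate follows because $\|x_n-Sx_n\|$ is nonincreasing. $\square$

We return to (1.2), in the Euclidean space $\mathbb R^d$ and with gradient data. Let $C$ be closed and convex. For $i=0,1,2$, let $g_i:C\to\mathbb R$ be convex and lower semicontinuous, extended by $+\infty$, and let $B_i$ be the $(1/\beta_i)$-Lipschitz gradient of a convex function on $\mathbb R^d$. Take
$$G_i(x,y)=g_i(y)-g_i(x),\quad \mu_i\in(0,2\beta_i)\quad(i=1,2),\qquad R_\delta=\operatorname{prox}_{\delta g_0}(I-\delta B_0).$$
Let $T_1,\dots,T_N$ be arbitrary nonexpansive self-mappings of $\mathbb R^d$, and let $f$ be an $\alpha$-contraction of $\mathbb R^d$. Let $A$ be symmetric with $\bar\gamma I\le A\le I$, and let $0<\gamma<\bar\gamma/\alpha$.

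**Corollary 3.3** *In this setting, fix $\delta\in(0,2\beta_0)$ and suppose that $\Gamma,R_\delta,T_1,\dots,T_N$ have a common fixed point. Let $\{x_n\}_{n\ge1}$ satisfy (1.2) with arbitrary $\alpha_n,\lambda_{n,i}\in[0,1]$ and $\delta_n\in(0,2\beta_0]$. Put $\eta_n=\alpha_n+\lambda_{n,N}+|\delta_n-\delta|$. There is a constant $c$, independent of the parameter sequences, such that*
$$\|x_n-\Gamma R_\delta x_n\|\le c\Big(\frac1n+\max_{n/2\le k<n}\eta_k\Big),\qquad n\ge2,$$
*and, for every $\Phi$ as in Theorem 3.3,*
$$\sum_n\Phi(\|x_n-\Gamma R_\delta x_n\|)\le\Phi(c)+\sum_n\Phi(c\,\eta_n).$$

*Proof* We have $T_{\mu_i}^{G_i}=\operatorname{prox}_{\mu_ig_i}$, so $T=\Gamma R_\delta$ is of class (A) with $m=6$, by Lemma 2.1(ii). A common fixed point $p$ is fixed by every $R_{\delta_n}$ and $W_n$. Hence
$$\|x_{n+1}-p\|\le\big(1-(\bar\gamma-\gamma\alpha)\alpha_n\big)\|x_n-p\|+\alpha_n\|\gamma f(p)-Ap\|,$$
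which bounds $\{x_n\}$ independently of the parameters.

Put $y_n=\Gamma R_{\delta_n}x_n$. Then
$$\|x_{n+1}-W_ny_n\|=\alpha_n\|\gamma f(W_nx_n)-AW_ny_n\|,\qquad\|W_ny_n-y_n\|\le2\lambda_{n,N}\|y_n-p\|,$$
and the resolvent identity gives
$$\|y_n-Tx_n\|\le|\delta_n-\delta|\Big(\|B_0x_n\|+\frac1\delta\|x_n-\delta B_0x_n-R_\delta x_n\|\Big).$$
Thus $\|x_{n+1}-Tx_n\|\le c_0\eta_n$ for some constant $c_0$. Apply (3.10) to the part of the sequence starting at $x_{\lceil n/2\rceil}$, and (3.11) to the whole sequence. $\square$

**Remark 3.1** Corollary 3.3 needs no condition on the variation of the parameters. It makes no assertion about $x_n-T_ix_n$, because vanishing weights can remove the effect of the $T_i$. For example, take $C=\mathbb R$, $g_i=0$, $B_i=0$, $N=1$, $T_1=0$, $A=I$, $\gamma=1$, $f\equiv1$, $\alpha_n=1/n$ and $\lambda_{n,1}=1/n^2$. Then $x_n\to1\notin F(T_1)$. So the convergence theorem of [1], which we have not used, requires a further condition on the weights.

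**Remark 3.2** Class (B) covers instances of (1.1) without gradient structure. Let $C\subset\mathbb R^d$ be a product of closed intervals and let $G_1=G_2=0$. Suppose that each $B_i$ is continuously differentiable and that its Jacobian $(b_{jk})$ satisfies $\sum_{k\ne j}|b_{jk}|\le b_{jj}\le1/\mu_i$ everywhere. Then $\Gamma$ is nonexpansive for the maximum norm, and $(1-\lambda)I+\lambda\Gamma$ is of class (B) with $q=2d$.

**Remark 3.3** The restrictions in our results cannot simply be dropped.

(i) Let $Te_j=(1-4^{-j})e_j$ on Euclidean $\mathbb R^d$ and $x=e_1+\dots+e_d$. Between times $4^{j-1}$ and $4^j$, the $j$th coordinate of the orbit falls by at least $3/4-1/e>1/3$. The orbit has length at least $d/3$, so every Lipschitz potential has constant at least $\sqrt d/3$. The same gradient step on $\ell^2$ has no Lipschitz potential.

(ii) Let $T$ be the mean of the identity and the rotation through $\vartheta\in(0,\pi)$ in the Euclidean plane. The orbit of $x$ has length $\cot(\vartheta/4)\|x\|$. Thus no uniform constant exists for Euclidean averaged mappings, or for general inverse strongly monotone data in (1.1).
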